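# Freezing of many interacting Brownian motions: a sharp threshold at β ≈ (8/π²) log² N

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ interacting Brownian motions at inverse temperature $\beta$ start from the origin, their scaled positions follow the $\beta$-Hermite ensemble. For fixed $N$ they freeze at the zeros of the Hermite polynomial as $\beta\to\infty$. This paper determines how far that result extends to a growing number of particles. Call a configuration frozen if every particle is closer to its own zero than to any other. The probability of this event tends to one if and only if
$$\pi\sqrt{\beta/8}-\log N+\tfrac34\log\log N\to+\infty ,$$
and it tends to zero if and only if the same quantity tends to $-\infty$. The main step is a limit theorem: if $\beta/\log N\to\infty$, then the largest displacement to the right, measured in local spacings and suitably normalized, converges to a randomly shifted Gumbel law. The proof places the ensemble, after a negligible modification, between two Gaussian fields in the convex order. It relies on an integral formula for the inverse Hessian of the energy at the Hermite zeros.

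## 1. Introduction

### 1.1 Motivation from the freezing regime

The interacting Brownian motions, or Dyson's model, are given by
$$dX_i=dB_i+\frac\beta2\sum_{j\ne i}\frac{dt}{X_i-X_j},\qquad i=1,\dots,N. \tag{1.1}$$
If they start from the origin, then for every $t>0$ the vector $v=X(t)/\sqrt{\beta t}$ has the law $\mu$ whose density on $\{v_1<\dots<v_N\}$ is proportional to $e^{-\beta F}$, where
$$F(v)=\frac{|v|^2}2-\sum_{i<j}\log(v_j-v_i).$$
This is the $\beta$-Hermite ensemble. The minimizer of $F$ is the vector $h=(h_1,\dots,h_N)$ of zeros of the Hermite polynomial $H_N$.

Andraus [1, Chapters 4–6] obtained $\mu$ as the scaled steady state of (1.1) and showed that $v\to h$ as $\beta\to\infty$ with $N$ fixed; see also [2]. His simulations with seven particles show peaks sharpening around the zeros. The last chapter of [1] asks whether this reflects a transition from a disordered to an ordered phase.

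For fixed $N$, probabilities under $\mu$ are analytic in $\beta$, so a transition can appear only as $N\to\infty$. The spacing between the zeros then shrinks, and the freezing theorem has to be read on that scale. Let $I_k$ be the set of points closer to $h_k$ than to any other zero, and define the set of *frozen* configurations by
$$\mathcal C=\{v:\ v_k\in I_k\text{ for every }k\}.$$
The question is how fast $\beta=\beta_N$ must grow in order that $\mu(\mathcal C)\to1$.

### 1.2 Earlier work

For fixed $N$, the Gaussian fluctuations around $h$ were found by Dumitriu and Edelman [3]. Their covariance, and its limits when $N\to\infty$ is taken after $\beta\to\infty$, were studied in [4, 5].

The closest result on joint limits is due to Ameur, Marceca and Romero [6]. They proved that the ensemble is almost surely equidistributed, in the sense of Beurling–Landau densities, exactly when $\beta\gtrsim\log N$. This property does not keep each particle near its own zero.

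For fixed $\beta$, the leading order of the largest displacement was found by Claeys, Fahs, Lambert and Webb [7] for $\beta=2$, and by Bourgade, Lopatto and Zeitouni [8] in the bulk for general $\beta$. A $\log\log N$ correction and a randomly shifted Gumbel law are expected from the work of Fyodorov, Hiary and Keating [9]. They have been proved for the circular ensemble [10, 11]. All these theorems keep $\beta$ fixed.

### 1.3 Main results

Put $m_N=\log N-\frac34\log\log N$ and $s_N=\pi\sqrt{\beta/8}-m_N$. The following statements are proved.

- For any sequence $\beta_N>0$, $\mu(\mathcal C)\to1$ if and only if $s_N\to+\infty$, and $\mu(\mathcal C)\to0$ if and only if $s_N\to-\infty$. The transition thus occurs at $\beta=8m_N^2/\pi^2$, in a window whose width is of order exactly $\log N$ (Theorem 2).
- If $\beta$ is asymptotically a fraction $\lambda\in(0,1)$ of the critical value, the expected number of misplaced particles is $N^{1-\lambda+o(1)}$ (Theorem 2).
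- If $\beta/\log N\to\infty$, the largest displacement to the right has a randomly shifted Gumbel limit (Theorem 1).
- If $\beta/\log N\to\infty$, the threshold and the limit law also hold for (1.1) started from $x$, provided that $N\max_i x_i^2/t\to0$ (Corollary 3).

Section 2 studies the Hessian of $F$ at $h$. Section 3 treats the largest displacement, and Section 4 the threshold. Section 5 lists what remains open. A comparison inequality is proved in the Appendix.

## 2. The frozen configuration

Throughout, $N$ is large, and $C,c$ are positive constants independent of $N$, $\beta$ and all indices. Write $\hat k=\min(k,N+1-k)$, $h_0=-\infty$ and $h_{N+1}=+\infty$.

### 2.1 Hermite functions and their zeros

Let $\psi$ be the multiple of $H_N(x)e^{-x^2/2}$ with unit $L^2$ norm. Define
$$n_k=\tfrac12\psi'(h_k)^2,\qquad \ell_k(x)=\frac{\psi(x)}{\sqrt2\,(x-h_k)},\qquad G_0(z)=\sum_i\frac1{z-h_i}.$$
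By the Christoffel–Darboux formula, $\ell_1,\dots,\ell_N$ are orthonormal. Also $\psi'/\psi=G_0-x$, and Hermite's differential equation gives
$$G_0^2+G_0'-2zG_0+2N=0,\qquad h_i=\sum_{j\ne i}\frac1{h_i-h_j}. \tag{2.1}$$

Let $a=\sqrt{2N+1}$, $q(x)=\sqrt{a^2-x^2}$ and $\zeta(x)=\int_{-a}^xq$. The following estimates are classical consequences of the uniform Airy approximation of $\psi$ [12, 13]. For $1\le k<N$ and $x\in[h_k,h_{k+1}]$,
$$\psi(x)^2=\frac{1+\sin2\zeta(x)+O(1/\hat k)}{\pi q(x)},\qquad \psi'(x)^2\le Cq(x),\qquad \frac{q(x)}{q(h_k)}=1+O(1/\hat k). \tag{2.2}$$
For $1\le k\le N$, with $k<N$ wherever a gap occurs,
$$\zeta(h_k)=\pi(k-\tfrac14)+O(1/\hat k),\qquad \frac{\pi n_k}{q(h_k)}=1+O(1/\hat k),\qquad n_k(h_{k+1}-h_k)=1+O(1/\hat k), \tag{2.3}$$
$$n_k\asymp q(h_k)\asymp\frac1{h_{k+1}-h_k}\asymp N^{1/6}\hat k^{1/3},\qquad \int_{h_{k-1}}^{h_{k+1}}\psi^2\le \frac C{n_k^2}. \tag{2.4}$$
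Thus $n_k$ is the local density of zeros.

Summing the gaps between $h_i$ and $h_j$ gives, with $r=|i-j|$,
$$n_j|h_i-h_j|\ge c\min(r,\ r^{2/3}\hat j^{1/3})\ge c\,r^{2/3}. \tag{2.5}$$
It follows that for every $i$ and every $R\ge1$,
$$\sum_{j:\,|j-i|\ge R}\frac1{n_j^2(h_i-h_j)^2}\le\frac CR. \tag{2.6}$$
Indeed, the terms are at most $C(r^{-2}+r^{-4/3}\hat j^{-2/3})$, and the second part is summed separately over $\hat j\le R$ and $\hat j>R$.

### 2.2 The Hessian and its inverse

For $y\in\mathbb R^N$ let $t_{ij}(y)=(y_j-y_i)/(h_j-h_i)$. By (2.1),
$$F(h+y)-F(h)=\frac{|y|^2}2+\sum_{i<j}\Lambda(t_{ij}(y)),\qquad \Lambda(t)=t-\log(1+t). \tag{2.7}$$
The Hessian $Q$ of $F$ at $h$ is therefore given by $\langle y,Qy\rangle=|y|^2+\sum_{i<j}t_{ij}(y)^2$.

**Lemma 1.** *For all $k$ and $i$,*
$$n_k(Q^{-1})_{ki}=\int_{-\infty}^{h_k}\frac{\psi(x)^2}{h_i-x}\,dx .$$

*Proof.* Let $\xi_i=1/(x-h_i)$. Then $\xi_i-\xi_j=(h_i-h_j)\xi_i\xi_j$, so partial fractions and (2.1) give
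$$(Q\xi)_i=\xi_i+\xi_i^2\sum_{j\ne i}\Big(\frac1{h_i-h_j}-\xi_j\Big)=(x-G_0(x))\,\xi_i^2+\xi_i^3 .$$
Take the scalar product with an arbitrary $y$, and put $\Phi(x)=\sum_iy_i(x-h_i)^{-2}$. Since $\psi'/\psi=G_0-x$, the result is
$$(\psi^2\Phi)'=2\psi^2\sum_i\frac{(Qy)_i}{h_i-x}.$$
The smooth function $\psi^2\Phi$ vanishes at $-\infty$ and equals $2n_ky_k$ at $h_k$. Integration proves the claim. ∎

For $0\le k\le N+1$ define the matrix $P^k_{ij}=\int_{-\infty}^{h_k}\ell_i\ell_j$. Then $0=P^0\le P^1\le\dots\le P^{N+1}=I$. Let $\xi^k$ be $n_k$ times the $k$th column of $Q^{-1}$. Lemma 1 gives
$$t_{ij}(\xi^k)=-2P^k_{ij}. \tag{2.8}$$

**Lemma 2.** *One has $\operatorname{tr}(P^{k+1}-P^k)\le C$ and $\sum_{i<j}(j-i)^{-1/2}(P^k_{ij})^2\le C$.*

*Proof.* The trace is $\sum_i\int_{h_k}^{h_{k+1}}\ell_i^2$. The terms $i=k,k+1$ are at most one. The others are at most $C|i-k|^{-4/3}$ by (2.4) and (2.5).

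For the second bound, let $p_i=P^k_{ii}$ for $i>k$ and $p_i=1-P^k_{ii}$ for $i\le k$. By (2.4) and (2.6), $p_i\le C/(1+|i-k|)$. Since $0\le P^k\le I$, one has $\sum_{i\ne j}(P^k_{ij})^2\le p_j$. The pairs $i\le k<j$ therefore contribute at most $\sum_{j>k}(j-k)^{-1/2}p_j\le C$. For the other pairs, $(P^k_{ij})^2\le p_ip_j$. Their contribution is bounded by a multiple of the convergent series $\sum_{1\le m<m'}(mm')^{-1}(m'-m)^{-1/2}$. ∎

### 2.3 The Gaussian field

Consider centered Gaussian vectors $\phi\in\mathbb R^N$, one for each $N$, with covariances $c_{kl}$. In the conditions below, $\delta>0$ is arbitrary and the errors are uniform for fixed $\delta$.

- **(A0)** $c_{kk}\le\log N+C_0$ and $\max(c_{kk},c_{ll})-c_{kl}\le\log(1+|k-l|)+C_0$ for all $k,l$.
- **(A1)** $c_{kl}=\log\frac N{1+|k-l|}+O(1)$ for $\hat k,\hat l\ge\delta N$.
- **(A2)** $c_{kl}=\log N+f(k/N)+g(|k-l|)+o(1)$ for $\hat k\ge\delta N$ and $|k-l|\le1/\delta$, with $f$ continuous on $(0,1)$.
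- **(A3)** $c_{kl}=\kappa(k/N,l/N)+o(1)$ for $\hat k,\hat l,|k-l|\ge\delta N$, with $\kappa$ continuous off the diagonal.

**Theorem A** (Ding, Roy and Zeitouni [14, Section 1], in dimension one). *Under (A0), for $x\ge1$,*
$$\mathbb P\big(\max_k\phi_k\ge\sqrt2\,m_N+x\big)\le C(C_0)\,xe^{-\sqrt2x}.$$
*Under (A0)–(A3), there is a random variable $Z\in(0,\infty)$ such that, for all real $x$,*
$$\mathbb P\big(\max_k\phi_k\le\sqrt2\,m_N+x\big)\to\mathbb E\exp(-Ze^{-\sqrt2x}).$$

From now on, $c_{kl}=\pi^2n_kn_l(Q^{-1})_{kl}$.

**Lemma 3.** *These covariances satisfy (A0)–(A3), and*
$$c_{kl}=\log\frac{\hat k}{1+|k-l|}+O(1)\quad\text{for }|k-l|\le\min(\hat k,\hat l). \tag{2.9}$$
*If $y$ is Gaussian with covariance $Q^{-1}$, then $\operatorname{Var}t_{ij}(y)\le C|i-j|^{-5/4}$.*

*Proof.* By symmetry, assume $k\le l$ and $k+l\le N+1$, so that $k=\hat k\le\hat l$. Put $r=l-k$. By Lemma 1,
$$c_{kl}=\pi^2n_l\int_{-\infty}^{h_k}\frac{\psi^2}{h_l-x}\,dx\ge0 .$$
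Suppose that $l\le Bk$ for a fixed $B$, on which constants may depend. For bounded $k$, the Cauchy–Schwarz inequality, (2.4) and $\|\ell_l\|_2=1$ show that $c_{kl}$ is bounded. Let therefore $k\to\infty$, and fix an integer $R\ge1$.

Consider $[h_j,h_{j+1}]$ with $1\le j<k-R$. By (2.2)–(2.4), the integrals of $\psi^2$ and $1/(\pi q)$ over this interval are $O(n_j^{-2})$ and differ by $O(n_j^{-2}/j)$. On it, $h_l-x\ge c(k-j)/n_k$, and the relative variation of $h_l-x$ is $O((k-j)^{-2/3})$ by (2.5). Replacing $\psi^2$ by $1/(\pi q)$ on all these intervals changes $c_{kl}$ by at most
$$C\sum_{j<k-R}\frac{(k/j)^{2/3}}{k-j}\Big(\frac1j+\frac1{(k-j)^{2/3}}\Big)\le C(k^{-1/3}+R^{-2/3}).$$
The contributions of $\psi^2$ on $(-\infty,h_1]$ and of $1/(\pi q)$ on $[-a,h_1]$ are $O(k^{-1/3})$.

The resulting integral over $[-a,h_{k-R}]$ is elementary after the substitution $x=-a\cos\theta$. Write $h_j=-a\cos\theta_j$. On $[h_{k-R},h_k]$ substitute $x=h_k-s/n_k$ and use (2.2) and (2.3); the bound on $\psi'$ controls the endpoint when $r=0$. This yields
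$$c_{kl}=\log\frac{\sin\frac12(\theta_l+\theta_{k-R})}{\sin\frac12(\theta_l-\theta_{k-R})}+\int_0^R\frac{1-\cos2\pi s}{r+s}\,ds+O(R^{-2/3})+o(1). \tag{2.10}$$
The error is uniform in $r$, since for large $r$ both the last integral and the term it replaces are $O(R/r)$.

Take $R=1$. Since $\theta_l\asymp\theta_k$ and $\theta_l-\theta_{k-1}\asymp(1+r)\theta_k/k$, equation (2.10) gives $c_{kl}=\log\frac k{1+r}+O(1)$. With $B=2$ this is (2.9), and with $B=1/\delta$ it is (A1). Condition (A0) follows from (2.9) when $l\le2k$. When $l>2k$ it follows from $c_{kl}\ge0$ and $\hat l\le2r$.

Let $\vartheta(x)$ solve $\vartheta-\sin\vartheta\cos\vartheta=\pi x$. In the bulk, (2.3) gives $\theta_k=\vartheta(k/N)+o(1)$ and $\theta_{k+1}-\theta_k\sim\pi/(2N\sin^2\theta_k)$. Letting $N\to\infty$ and then $R\to\infty$ in (2.10) proves (A2) and (A3), with
$$f(x)=\log\frac{4\sin^3\vartheta(x)}\pi,\qquad \kappa(x,x')=\log\Big|\frac{\sin\frac12(\vartheta(x)+\vartheta(x'))}{\sin\frac12(\vartheta(x)-\vartheta(x'))}\Big|,$$
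$$g(r)=\lim_{R\to\infty}\Big[\int_0^R\frac{1-\cos2\pi s}{r+s}\,ds-\log(r+R)\Big].$$

For the last assertion let $\phi_i=\pi n_iy_i$, $r=|i-j|$ and $\hat i\le\hat j$. If $r\ge\hat i$, both $\phi_i$ and $\phi_j$ have variance at most $C\log(1+r)$. If $r<\hat i$, write
$$\pi n_j(y_j-y_i)=(\phi_j-\phi_i)+(1-n_j/n_i)\phi_i .$$
Here $|1-n_j/n_i|\le Cr/\hat i$, so (A0) and (2.9) bound the variance of both terms by $C\log(1+r)$. In either case (2.5) gives $\operatorname{Var}t_{ij}\le Cr^{-4/3}\log(1+r)$. ∎

## 3. The largest displacement

### 3.1 Setting

Write $y=v-h$, and let $u_k=n_ky_k$ be the displacement of the $k$th particle in local spacings.

**Theorem 1.** *Suppose that $\beta/\log N\to\infty$. Then for every real $s$,*
$$\mu\Big(\pi\sqrt{\beta/2}\,\max_ku_k\le m_N+s\Big)\to\mathbb E\exp(-Ze^{-2s}),$$
*where the law of $Z\in(0,\infty)$ does not depend on the sequence $\beta_N$. Moreover,*
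$$S_N=\pi\sqrt{\beta/2}\,\max_k|u_k|-m_N$$
*is tight, and for every fixed $s$ the probability $\mu(S_N\le s)$ stays bounded away from $0$ and $1$ as $N\to\infty$.*

### 3.2 Comparison with two Gaussian fields

Write $\xi\preceq\xi'$ if $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\xi')$ for every convex function $\Phi$.

**Lemma 4.** *Let $\xi$ have density proportional to $e^{-V}$ on $\mathbb R^N$, where $V\in C^2$ and $0<M_-\le\nabla^2V\le M_+$ for constant matrices $M_\pm$. Then*
$$\mathcal N(0,M_+^{-1})\preceq\xi-\mathbb E\xi\preceq\mathcal N(0,M_-^{-1}).$$

The second inequality is Hargé's theorem [15]. Both are proved in the Appendix, and no novelty is claimed for them.

To apply the lemma, the energy is modified outside a set of overwhelming probability, as is often done for log-gases (see, e.g., [16]). Put
$$\sigma=\sqrt{\log N/\beta},\qquad \delta_{ij}=A\sigma|i-j|^{-1/2},$$
where $A$ is an absolute constant fixed in Lemma 6. Assume that $\beta\ge b_0\log N$, with $b_0$ so large that $A\sigma\le\frac12$ and $\sigma\le1$.

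Let $\Lambda_{ij}$ be the $C^2$ function that equals $\Lambda$ on $[-\delta_{ij},\delta_{ij}]$ and is quadratic on each of the two remaining half-lines. Let $\tilde F(y)$ be the right-hand side of (2.7) with $\Lambda_{ij}$ in place of $\Lambda$. Let $\tilde\mu$ be the law on $\mathbb R^N$ with density proportional to $e^{-\beta\tilde F}$, and denote its expectation by $\tilde{\mathbb E}$. Then $Q_-\le\nabla^2\tilde F\le Q_+$, where
$$\langle y,Q_\pm y\rangle=|y|^2+\sum_{i<j}(1\mp\delta_{ij})^{-2}\,t_{ij}(y)^2 .$$

Put $\bar u_k=\tilde{\mathbb E}u_k$ and $\phi_k=\pi\sqrt\beta\,(u_k-\bar u_k)$. By Lemma 4, under $\tilde\mu$,
$$\phi^+\preceq\phi\preceq\phi^-, \tag{3.1}$$
where $\phi^\pm$ are centered Gaussian vectors with covariances $c^\pm_{kl}=\pi^2n_kn_l(Q_\pm^{-1})_{kl}$.

Since $Q_-\ge\frac49Q$, Lemmas 3 and 4 applied to exponentials of linear forms give, with $c$ independent of $A$,
$$\tilde\mu(|u_i-\bar u_i|>x)\le2e^{-c\beta x^2/\log(1+\hat i)},\qquad \tilde\mu(|t_{ij}-\tilde{\mathbb E}t_{ij}|>x)\le2e^{-c\beta x^2|i-j|^{5/4}} . \tag{3.2}$$

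Because $\delta_{ij}$ decays with the distance, the two Gaussian fields differ only by a small *additive* error in their covariances.

**Lemma 5.** *For all $k,l$, $|c^\pm_{kl}-c_{kl}|\le C\sigma$.*

*Proof.* The matrices $D_\pm=\pm(Q_\pm-Q)$ are positive semidefinite. Apply the inequality $|(1+x)^{-1}-1|\le\frac94|x|$, valid for $x\ge-\frac59$, to $\pm Q^{-1/2}D_\pm Q^{-1/2}$. This gives
$$0\le\pm(Q^{-1}-Q_\pm^{-1})\le\tfrac94\,Q^{-1}D_\pm Q^{-1}.$$
By semidefiniteness it suffices to treat $k=l$. Then (2.8) and Lemma 2 give
$$|c^\pm_{kk}-c_{kk}|\le C\langle\xi^k,D_\pm\xi^k\rangle\le C\sum_{i<j}\delta_{ij}(P^k_{ij})^2\le C\sigma .\qquad∎$$

### 3.3 The mean displacement

It remains to show that $\tilde\mu$ is close to $\mu$, and that $U=\max_k|\bar u_k|$ is small compared with $\beta^{-1/2}$.

**Lemma 6.** *There are constants $A,b_0,N_0$ such that, for $N\ge N_0$ and $\beta\ge b_0\log N$,*
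$$\|\mu-\tilde\mu\|_{\rm TV}\le N^{-20},\qquad U\le C\sqrt{\sigma/\beta}.$$

*Proof.* For fixed $N$, dominated convergence shows that $\sqrt\beta\,U$ is continuous in $\beta$ and tends to zero as $\beta\to\infty$. It is therefore enough to prove both bounds under the hypothesis
$$U\le\beta^{-1/2}. \tag{3.3}$$
Indeed, for $b_0$ large the second bound improves (3.3) by a factor of two, so (3.3) persists on the whole interval $\beta\ge b_0\log N$.

*Step 1: the two measures.* Both $F(h+\cdot)$ and $\tilde F$ have Hessian at least $I$ and a minimum at $0$. Integration by parts against the vector fields $y$ and $|y|^2y$ gives, under both measures,
$$\mathbb E|y|^2\le N/\beta,\qquad \mathbb E|y|^4\le N(N+2)/\beta^2. \tag{3.4}$$

Let $\mathcal G=\{y:|t_{ij}(y)|\le\delta_{ij}\text{ for all }i<j\}$. This set is convex, and the two densities are proportional on it. By (3.3) and (2.5),
$$|\tilde{\mathbb E}t_{ij}|\le C\beta^{-1/2}|i-j|^{-2/3}. \tag{3.5}$$
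By (3.2), $A$ can be fixed so that $\tilde\mu(\frac12\mathcal G)\ge1-N^{-40}$. Hence $\mu(\frac12\mathcal G)/\mu(\mathcal G)\ge1-N^{-40}$.

Since $\mu$ is log-concave, the function $s\mapsto\log\mu(s\mathcal G)$ is concave. Thus
$$\log\mu(s\mathcal G)\le\log\mu(\mathcal G)+4sN^{-40}\qquad(s\ge1).$$
Also $|t_{ij}|/\delta_{ij}\le CN\sqrt\beta\,|y|$, so (3.4) gives $\mu(s\mathcal G)\ge1-CN^3/s^2$. Taking $s=N^{15}$ yields $\mu(\mathcal G)\ge1-CN^{-25}$, which proves the first bound. Together with (3.2)–(3.4), it implies
$$\mathbb E_\mu u_i^2\le C\sigma^2,\qquad |\mathbb E_\mu u_i-\bar u_i|\le CN^{-9}\beta^{-1/2}. \tag{3.6}$$

*Step 2: increments of the mean.* Let $E$ be the symmetric matrix with zero diagonal and $E_{ij}=\tilde{\mathbb E}[t_{ij}-\Lambda_{ij}'(t_{ij})]$. Since $|t-\Lambda'_{ij}(t)|\le Ct^2$, (3.2) and (3.5) give $|E_{ij}|\le C\beta^{-1}|i-j|^{-5/4}$. The operator norm of $E$ is therefore at most $C/\beta$.

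The identity $\tilde{\mathbb E}\nabla\tilde F=0$ says that $\langle\xi,Q\tilde{\mathbb E}y\rangle=\sum_{i<j}t_{ij}(\xi)E_{ij}$ for every $\xi$. With $\xi=\xi^k$ and (2.8), this becomes
$$\bar u_k=-\operatorname{tr}(EP^k).$$
The right-hand side vanishes for $k=0$ and $k=N+1$. By Lemma 2,
$$|\bar u_i-\bar u_k|\le C|i-k|/\beta,\qquad |\bar u_k|\le C\hat k/\beta. \tag{3.7}$$

Put $K=\sqrt{\sigma\beta}$, so that $K/\beta=\sigma/K=\sqrt{\sigma/\beta}$ and $K^2=(\log N)/\sigma\ge\log N$. Fix $k$ with $|\bar u_k|=U$. If $\hat k\le K$, the proof is finished by (3.7). Assume from now on that $\hat k>K$.

*Step 3: estimates on a vertical line.* Let $z=h_k+\mathrm i\eta$ with $\eta\ge\eta_0:=K/n_k$. For every $i$,
$$n_i|z-h_i|\ge c_1\min(K,\hat i). \tag{3.8}$$
This follows from (2.4) if $\hat i\ge\hat k/2$, and from (2.5) otherwise. For small $c$, the intervals $|x-h_i|\le c/n_i$ are disjoint and $|z-x|\asymp|z-h_i|$ on each. Comparison with an integral gives
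$$\sum_i\frac1{n_i|z-h_i|^2}\le\frac C\eta . \tag{3.9}$$

Let $G(z)=\sum_i(z-v_i)^{-1}$ and $Y=G-G_0$. By (3.2) and Step 1, the event that $|u_i|\le\frac12c_1\min(K,\hat i)$ for all $i$ has $\mu$-probability at least $1-2Ne^{-c\beta}-N^{-20}$. This is at least $1-2N^{-20}$ when $b_0$ is large. On this event $|y_i|\le\frac12|z-h_i|$, so
$$|Y|+\eta|Y'|\le C\sum_i\frac{|u_i|}{n_i|z-h_i|^2}.$$
Off this event, use $|Y|+\eta|Y'|\le3\eta^{-2}\sum_i|y_i|$, together with (3.4) and $\eta\ge cN^{-1/2}$. With (3.6) and (3.9), the result is
$$\mathbb E_\mu|Y|^2\le C\sigma^2/\eta^2,\qquad \mathbb E_\mu|Y'|\le C\sigma/\eta^2. \tag{3.10}$$

Next,
$$-\operatorname{Im}(G_0(z)-z)=\eta+\sum_i\frac\eta{|z-h_i|^2}\ge c\,(n_k+\sqrt{a\eta}). \tag{3.11}$$
For $\eta\ge a/2$ the first term suffices. For $\eta<a/2$, assume by symmetry that $h_k\le0$. On $[h_k,h_k+\eta]$ one has $q(x)\ge c\sqrt{a(a+x)}$. By (2.3), this interval contains at least $c\eta(n_k+\sqrt{a\eta})$ zeros, each contributing at least $1/(2\eta)$.

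*Step 4: the loop equation.* Integration by parts under $\mu$ against the vector field $((z-v_i)^{-1})_i$ gives
$$\mathbb E_\mu\big[G^2+(1-2/\beta)G'-2zG+2N\big]=0 .$$
Subtract (2.1), and use (3.10) and (3.11):
$$\mathbb E_\mu Y=\frac1\beta\,\frac{G_0'}{G_0-z}-\frac{\mathbb E_\mu[Y^2+(1-2/\beta)Y']}{2(G_0-z)}=\frac1\beta\,\frac{G_0'}{G_0-z}+O\Big(\frac\sigma{n_k\eta^2}\Big).$$

Integrate along the vertical half-line starting at $z_0=h_k+\mathrm i\eta_0$. The integral of $G_0'/(G_0-z)$ has bounded imaginary part. Indeed, for $\eta\ge a$ the integrand is at most $N/\eta^3$ in modulus. For $\eta\le a$ it equals
$$\frac d{dz}\log(G_0-z)+\frac1{G_0-z}.$$
The argument of $G_0-z$ stays in $(-\pi,0)$, and the last term has bounded integral by (3.11). Since $\int Y\,dz=-\sum_i[\log(z_0-v_i)-\log(z_0-h_i)]$, it follows that
$$\Big|\mathbb E_\mu\sum_i\big[\arg(z_0-v_i)-\arg(z_0-h_i)\big]\Big|\le C\Big(\frac1\beta+\frac\sigma K\Big)\le C\sqrt{\sigma/\beta}. \tag{3.12}$$

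*Step 5: conclusion.* Let $w_i=\eta_0/(n_i|z_0-h_i|^2)$. The $i$th term in (3.12) equals
$$w_iu_i+O\big(y_i^2/|z_0-h_i|^2\big).$$
This is Taylor's formula if $|y_i|\le\frac12|z_0-h_i|$, and otherwise it follows from the boundedness of the argument.

One has $\sum_i(n_i|z_0-h_i|)^{-2}\le C/K$, by (3.8) for $|i-k|<K/2$ and by (2.6) for the other terms. Also $\sigma\ge N^{-2}$, because $K<N$. Hence (3.6) and (3.12) give
$$\Big|\sum_iw_i\bar u_i\Big|\le C\sqrt{\sigma/\beta}.$$

The weights satisfy $\sum_iw_i\le C$ by (3.9), and $\sum_{|i-k|\le K/2}w_i\ge c_2$ by (2.4). For $L\ge1$, the integral comparison used for (3.9), together with (2.5), gives
$$\sum_{|i-k|>LK}w_i\le\frac{C\eta_0}{\min_{|i-k|>LK}|h_i-h_k|}\le CL^{-2/3}.$$
Fix $L$ so that this is at most $c_2/2$. By (3.7),
$$\Big|\sum_iw_i\bar u_i\Big|\ge\frac{c_2}2\,U-\frac{CLK}\beta .$$
Therefore $U\le C\sqrt{\sigma/\beta}$. ∎

### 3.4 Proof of Theorem 1

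Now $\sigma\to0$. By Lemma 6, it is enough to study the field $\phi$ under $\tilde\mu$ in place of $\pi\sqrt\beta\,u$ under $\mu$.

By Lemmas 3 and 5, both $\phi^+$ and $\phi^-$ satisfy (A0)–(A3), with the same functions $f,g,\kappa$ as the Gaussian field with covariance $c$. So does any sequence that alternates between these fields as $N$ varies. By Theorem A, the three centered maxima have the same limit law.

By (3.1) and Strassen's theorem [17], $\phi$ and $\phi^+$ can be coupled so that $\mathbb E[\phi\mid\phi^+]=\phi^+$. Let
$$\Psi(\phi)=\exp\big(\tfrac14(\max_k\phi_k-\sqrt2\,m_N)\big).$$
Both $\Psi$ and $\Psi^2$ are convex. Jensen's inequality gives $\mathbb E[\Psi(\phi)\mid\phi^+]\ge\Psi(\phi^+)$, and so
$$\mathbb E\big(\Psi(\phi)-\Psi(\phi^+)\big)^2\le\mathbb E\Psi(\phi)^2-\mathbb E\Psi(\phi^+)^2\le\mathbb E\Psi(\phi^-)^2-\mathbb E\Psi(\phi^+)^2 .$$
The right-hand side tends to zero, because the limit laws agree and the tail bound of Theorem A gives uniform integrability. Since the centered maximum of $\phi^+$ is tight,
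$$\max_k\phi_k-\max_k\phi^+_k\to0\quad\text{in probability}.$$
The same argument applies to $-\phi$ in the same coupling. This proves the limit law and the tightness of $S_N$. It also gives $\limsup\mu(S_N\le s)<1$, since $Z>0$.

It remains to show that $\liminf\mathbb P(\max_k|\phi^+_k|\le\sqrt2\,m_N+x)>0$ for every fixed $x$. Divide $\{1,\dots,N\}$ into $R$ blocks of consecutive indices whose lengths differ by at most one.

On each of the two end blocks $J$, the field $\phi^+$ satisfies (A0) with $|J|$ in place of $N$. On any other block $J$, (2.9) applies to all pairs. The average of $\phi^+$ over $J$ then has variance at most $\log R+C$. After this average is subtracted, the covariance is $\log\frac{|J|}{1+|k-l|}+O(1)$, so (A0) holds again. All these constants are independent of $R$.

Since $m_N-m_{|J|}\to\log R$, the tail bound of Theorem A allows $R$ to be fixed so that, for large $N$ and every block,
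$$\mathbb P\big(\max_{k\in J}|\phi^+_k|\le\sqrt2\,m_N+x\big)\ge\tfrac12 .$$
By Royen's Gaussian correlation inequality [18], symmetric convex sets are positively correlated under a centered Gaussian law. These $R$ events therefore hold simultaneously with probability at least $2^{-R}$. ∎

## 4. The freezing threshold

### 4.1 Setting

Recall that $s_N=\pi\sqrt{\beta/8}-\log N+\frac34\log\log N$.

**Theorem 2.** *Let $\beta=\beta_N>0$ be any sequence.*

1. *$\mu(\mathcal C)\to1$ if and only if $s_N\to+\infty$.*
2. *$\mu(\mathcal C)\to0$ if and only if $s_N\to-\infty$.*
3. *If $\beta\sim\lambda\frac8{\pi^2}\log^2N$ with $0<\lambda<1$, then $\mathbb E_\mu\#\{k:v_k\notin I_k\}=N^{1-\lambda+o(1)}$.*

### 4.2 Higher temperatures

Theorem 1 does not cover $\beta=O(\log N)$. This range is handled by a deformation argument of Mermin–Wagner type, in the two-sided form due to Pfister [19].

**Lemma 7.** *For all large $N$ and all $\beta>0$,*
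$$\mu(\mathcal C)\le2N^{-1/2}\exp\big(C(1+\beta)/\log N\big).$$

*Proof.* For $x_0\in3\mathbb Z$ with $|x_0|\le\sqrt N$, put
$$\tau(x)=\frac5{\sqrt N}\Big(1-\frac{2\log(1+\sqrt N|x-x_0|)}{\log N}\Big)_+ ,\qquad T_\pm v=(v_i\pm\tau(v_i))_i .$$
For large $N$ one has $|\tau'|\le\frac12$, so $T_\pm$ are injective and preserve the order of the particles. Let $\tau_{ij}=(\tau(v_i)-\tau(v_j))/(v_i-v_j)$ and $\tau_{ii}=\tau'(v_i)$. Then
$$F(T_+v)+F(T_-v)-2F(v)=\sum_i\tau(v_i)^2-\sum_{i<j}\log(1-\tau_{ij}^2),$$
and the product of the two Jacobians is $\prod_i(1-\tau_{ii}^2)$. A change of variables and the inequality between arithmetic and geometric means give
$$\mu(T_+\mathcal C)+\mu(T_-\mathcal C)\ge2e^{-(1+\beta)\mathcal E}\mu(\mathcal C),\qquad \mathcal E=\operatorname*{ess\,sup}_{v\in\mathcal C}\Big[\sum_i\tau(v_i)^2+\sum_{i\le j}\tau_{ij}^2\Big]. \tag{4.1}$$

For $v\in\mathcal C$, every interval of length $N^{-1/2}$ contains at most $C$ particles. Thus $\sum_i\tau(v_i)^2\le CN^{-1/2}$, and at most $C2^m$ particles lie in the shell $2^m\le1+\sqrt N|x-x_0|<2^{m+1}$. For particles in shells $m\le m'$,
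$$|\tau_{ij}|\le\frac{C(1+m'-m)}{2^{m'}\log N},$$
and $\tau_{ij}=0$ if $2^m>\sqrt N$. Summation over the shells gives $\mathcal E\le C/\log N$.

The cell containing $x_0$ has length less than $4/\sqrt N$, so $T_\pm$ moves its particle out of it. Only particles with $|h_k-x_0|<\frac32$ are moved at all. For each sign, the sets $T_\pm\mathcal C$ belonging to different $x_0$ are therefore disjoint. Summing (4.1) over the at least $\sqrt N/2$ choices of $x_0$ proves the lemma. ∎

### 4.3 Proof of Theorem 2

For parts 1 and 2, pass to a subsequence along which $s_N$ converges in $[-\infty,+\infty]$ and $\beta/\log N$ is either bounded or tends to infinity. It suffices to show that $\mu(\mathcal C)$ tends to $0$, stays away from $0$ and $1$, or tends to $1$, according as the limit of $s_N$ is $-\infty$, finite, or $+\infty$.

If $\beta/\log N$ is bounded, then $s_N\to-\infty$, and $\mu(\mathcal C)\to0$ by Lemma 7.

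Suppose that $\beta/\log N\to\infty$. By (2.3) and (2.4), the condition $v_k\in I_k$ reads $-d_k^-<u_k<d_k^+$. Here $d_k^\pm\ge c$ for all $k$, and $d_k^\pm=\frac12+O(1/\hat k)$ for $\hat k\ge2$. By (3.2) and Lemma 6, $\max_{\hat k\le\log N}|u_k|\to0$ in probability. Up to an event of probability $o(1)$, therefore,
$$\Big\{\max_k|u_k|<\frac12-\frac C{\log N}\Big\}\subset\mathcal C\subset\Big\{\max_k|u_k|\le\frac12+\frac C{\log N}\Big\}.$$
Each of the two outer events compares $S_N$ with a number of the form $(1+o(1))s_N+O(1)$. All three conclusions now follow from Theorem 1.

For part 3, (3.1), (2.9) and Lemma 5 give, for every real $\gamma$,
$$\tilde{\mathbb E}e^{\gamma\phi_k}=\exp\big(\tfrac12\gamma^2(\log\hat k+O(1))\big).$$
For $\hat k\ge\log N$, the endpoints of $I_k$ correspond to $\phi_k=\pm(\sqrt{2\lambda}+o(1))\log N$. Chernoff's bound gives $\tilde\mu(v_k\notin I_k)\le N^{-\lambda+o(1)}$ for all these $k$. The Gärtner–Ellis theorem, applied to $\phi_k/\log N$ with speed $\log N$, gives the matching lower bound along every sequence with $\hat k\ge N/4$. Summing over $k$ and applying Lemma 6 completes the proof. ∎

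### 4.4 Other initial configurations

**Corollary 3.** *Suppose that $\beta/\log N\to\infty$. Let $X$ solve (1.1) from $x_1\le\dots\le x_N$, and let $t=t_N$ satisfy $N\max_ix_i^2/t\to0$. Then Theorem 1 and parts 1 and 2 of Theorem 2 hold for $X(t)/\sqrt{\beta t}$.*

*Proof.* For $\beta\ge1$, equation (1.1) has a unique strong solution, without collisions at positive times [20, Section 4.3]. Let $X^0$ be the solution from the origin driven by the same Brownian motion. The difference $D=X-X^0$ satisfies
$$\dot D_i=\frac\beta2\sum_{j\ne i}\frac{D_j-D_i}{(X_i-X_j)(X_i^0-X_j^0)} .$$
The denominators are positive, so $\max_i|D_i|$ does not increase. Since $n_k\le C\sqrt N$, the displacements $u_k$ of the two processes differ by $o(\beta^{-1/2})$, uniformly in $k$. Such a change affects neither Theorem 1 nor the deduction of parts 1 and 2 in Section 4.3. ∎

## 5. Summary of results and future prospects

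In the steady state, the freezing of every particle at its own Hermite zero survives the limit $N\to\infty$ exactly when $\pi\sqrt{\beta/8}-m_N\to+\infty$. In this sense the transition suggested in [1] exists and is sharp. It requires an inverse temperature larger, by a factor of order $\log N$, than the one at which the configuration becomes equidistributed in the sense of [6].

Three questions are not settled here.

- Inside the critical window, $\mu(\mathcal C)$ is shown to stay away from $0$ and $1$, but not to converge. Convergence would follow from a joint limit theorem for the maximum and the minimum of the Gaussian field.
- Theorem 1 is not proved for $\beta=O(\log N)$.
- The interacting Bessel processes of [1], which freeze at the square roots of the Laguerre zeros, are not treated.

## Appendix. Proof of Lemma 4

The argument uses Eldan's stochastic localization [21]. After a linear change of variables, one may assume $M_-=I$ for the upper bound and $M_+=I$ for the lower bound.

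Let $W$ be a Brownian motion independent of $\xi$. Given $(s\xi+W_s)_{s\le t}$, the vector $\xi$ has density proportional to
$$\exp\big(-V(x)+\langle t\xi+W_t,x\rangle-t|x|^2/2\big).$$
Let $a_t$ and $\Gamma_t$ be the mean and covariance of this density. The filtering equation reads $da_t=\Gamma_t\,d\tilde W_t$ for a Brownian motion $\tilde W$. Moreover $a_0=\mathbb E\xi$, and $a_t\to\xi$ in $L^2$.

The Brascamp–Lieb inequality shows that $\Gamma_t$ is bounded, and that $\Gamma_t\le(1+t)^{-1}I$ if $\nabla^2V\ge I$. The Cramér–Rao inequality shows that $\Gamma_t\ge(1+t)^{-1}I$ if $\nabla^2V\le I$.

Let $\Phi$ be convex and Lipschitz, let $\omega$ be a standard Gaussian vector, and put $\Phi_t(x)=\mathbb E\Phi(x+\omega/\sqrt{1+t})$. By Itô's formula, the drift of $\Phi_t(a_t-a_0)$ is
$$\tfrac12\operatorname{tr}\Big[\nabla^2\Phi_t\,\big(\Gamma_t^2-(1+t)^{-2}I\big)\Big].$$
Since $\nabla^2\Phi_t\ge0$, this is nonpositive in the first case and nonnegative in the second. The expectation of $\Phi_t(a_t-a_0)$ equals $\mathbb E\Phi(\omega)$ at $t=0$ and tends to $\mathbb E\Phi(\xi-\mathbb E\xi)$ as $t\to\infty$. This proves both inequalities for Lipschitz $\Phi$, and the general case follows by monotone approximation. ∎

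## References

1. S. Andraus, *Multiple-particle diffusion processes from the viewpoint of Dunkl operators: relaxation to the steady state*, doctoral thesis, University of Tokyo, arXiv:1406.1610.
2. S. Andraus, M. Katori and S. Miyashita, Interacting particles on the line and Dunkl intertwining operator of type A: application to the freezing regime, *J. Phys. A* 45 (2012).
3. I. Dumitriu and A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005).
4. S. Andraus, K. Hermann and M. Voit, Limit theorems and soft edge of freezing random matrix models via dual orthogonal polynomials, *J. Math. Phys.* 62 (2021).
5. V. Gorin and V. Kleptsyn, Universal objects of the infinite beta random matrix theory, *J. Eur. Math. Soc.* 26 (2024).
6. Y. Ameur, F. Marceca and J. L. Romero, Gaussian beta ensembles: the perfect freezing transition and its characterization in terms of Beurling–Landau densities, arXiv:2205.15054.
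7. T. Claeys, B. Fahs, G. Lambert and C. Webb, How much can the eigenvalues of a random Hermitian matrix fluctuate?, *Duke Math. J.* 170 (2021).
8. P. Bourgade, P. Lopatto and O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, *Geom. Funct. Anal.* 35 (2025).
9. Y. V. Fyodorov, G. A. Hiary and J. P. Keating, Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function, *Phys. Rev. Lett.* 108 (2012).
10. R. Chhaibi, T. Madaule and J. Najnudel, On the maximum of the CβE field, *Duke Math. J.* 167 (2018).
11. E. Paquette and O. Zeitouni, The extremal landscape for the CβE ensemble, *Forum Math. Sigma* 13 (2025).
12. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
13. F. W. J. Olver, Uniform asymptotic expansions for Weber parabolic cylinder functions of large orders, *J. Res. Nat. Bur. Standards B* 63 (1959).
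14. J. Ding, R. Roy and O. Zeitouni, Convergence of the centered maximum of log-correlated Gaussian fields, *Ann. Probab.* 45 (2017).
15. G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* 130 (2004).
16. P. Bourgade, L. Erdős and H.-T. Yau, Edge universality of beta ensembles, *Comm. Math. Phys.* 332 (2014).
17. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).
18. T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014).
19. C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Comm. Math. Phys.* 79 (1981).
20. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.
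21. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).
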